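# Sharp Sparsity Bounds for the Auxiliary Measure Method on Random and Separated Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary measure method of An, Lei and Gu approximates discrete optimal transport by a linear program with one variable for each pair of overlapping cells of two power diagrams. This work determines how many such pairs there can be, up to constants, in every fixed dimension $d\ge2$ and for two classes of supports. For two i.i.d. samples of $n$ points with densities bounded above and below on a cube, the maximum over all masses is $\Theta(n\log n/\log\log n)$ with high probability, whatever the absolutely continuous auxiliary measure. The upper bound also covers inexact solvers. The lower bound uses either unequal masses, or equal masses with a fixed positive solver tolerance and a suitably chosen auxiliary measure. For supports in a cube with separation of order $n^{-1/d}$, the worst case is $\Theta(n^{2-1/d})$. It is attained with equal masses, for a suitable auxiliary measure, by arbitrarily small perturbations of a grid. Both upper bounds follow from a deterministic covering theorem for overlays.

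**Keywords:** Optimal transport, Auxiliary measure, Power diagram, Overlay, Sparsity

## 1 Introduction

Optimal transport (OT) between measures with $m$ and $n$ atoms is a linear program (LP) with $mn$ variables. It always has a solution with fewer than $m+n$ nonzero entries. Many fast methods therefore try to guess a small set of entries and optimize only over that set.

**Auxiliary Measure Method** An, Lei and Gu [2] obtain the guess from an absolutely continuous measure $\mu$. For the squared Euclidean cost, they compute the semi-discrete OT maps $T_1,T_2$ from $\mu$ to the two discrete measures. Each map induces a power diagram, and the plan $\tilde\pi=(T_1,T_2)_\#\mu$ is supported on the pairs of overlapping cells. These pairs, extended by nearest neighbours, are the variables of the final LP.

**Sparsity Problem** The cost of $\tilde\pi$ is bounded in [2], but its sparsity is only measured in experiments. Some assumption is needed. If the supports lie on two perpendicular lines, the diagrams consist of crossing slabs and all $mn$ pairs can overlap. We ask whether a property of the supports alone can make the plan sparse for every auxiliary measure and all masses.

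The difficulty is that the weights of the diagrams are computed from the data. They are not independent of the points, and the cells can be arbitrarily thin.

**The Proposed Approach** We treat the weights as chosen by an adversary. The overlapping pairs can always be covered by $O(1/\varepsilon)$ complete bipartite graphs whose sides lie in convex sets of volume $\varepsilon$. The weights then disappear, and it remains to count points in small convex sets. A second application of the covering, at a finer scale, gives the exact order for random points.

**Contribution** In every fixed dimension $d\ge 2$:

**(i)** We prove the covering theorem for arbitrary finite supports and weights.

**(ii)** For i.i.d. samples of sizes $m\le n$, with densities bounded above and below on a cube, we show that with high probability the largest overlay has order
$$\frac{n\log n}{\log\big((n/m)\log n\big)}.$$
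This is linear when $m\le n^{1-c}$, and superlinear when $m=n$.

**(iii)** For supports in a cube with separation of order $n^{-1/d}$, we show that the worst case has order $n^{2-1/d}$. Evenly spaced points can thus be much worse than random ones.

## 2 Related Work

Composing two OT maps through a reference measure is also the basis of linearized OT [16]. Recent sharp stability results [13,14] control the error of this construction. They do not concern the size of its support.

The closest work is by Biswas et al. [6], who study overlays of *unweighted* Voronoi diagrams. They obtain linear expected size for randomly coloured Poisson processes, and linear size for dense planar sets. Our lower bounds show that the corresponding statements fail once arbitrary weights are allowed.

Single diagrams have been studied for random points by Dwyer [9] and for dense points in $\mathbb R^3$ by Erickson [10]. Har-Peled and Raichel [12] treat planar multiplicative diagrams with random weights. Like them, we localize to regions with few candidate sites, but our weights may depend on all the sites.

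Overlays of power diagrams are dual to Minkowski sums of lifted polytopes, whose worst-case size is already quadratic for planar diagrams [11]. They also give the candidate tuples in the barycenter algorithm of Altschuler and Boix-Adserà [1]. To our knowledge, no subquadratic overlay bound valid for all weights was known for random or separated sites.

The selection argument in our covering theorem is modelled on the economic cap covering of Bárány and Larman [5]; see also [3] and, for sections of convex functions, [7]. We apply it to the conjugate of the sum of the two Brenier potentials, and then split each section into a product.

## 3 Sparsity Theory

This section states the results. All proofs are in the supplement. The dimension $d\ge2$ is fixed, and $\operatorname{vol}(F)$ denotes the volume of the *convex hull* of $F$. Auxiliary measures are absolutely continuous probability measures with finite second moment.

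**Overlay of Power Diagrams** Let $X,Y\subset\mathbb R^d$ be finite and nonempty. Heights $h\in\mathbb R^X$ define the open cells
$$W^1_x=\{z:\ \langle x,z\rangle+h_x>\langle x',z\rangle+h_{x'}\ \text{ for all }x'\in X\setminus\{x\}\}.$$
Heights $g\in\mathbb R^Y$ define cells $W^2_y$ in the same way.

**Definition 1 (Overlay).** *Set*
$$\Phi=\{(x,y):W^1_x\cap W^2_y\neq\emptyset\},\qquad N(X,Y)=\max_{h,g}|\Phi|.$$

For any auxiliary measure $\mu$ and positive masses on $X$ and $Y$, there are heights such that $T_1=x$ on $W^1_x$ and $T_2=y$ on $W_y^2$ [4,15]. Thus $\tilde\pi_{xy}=\mu(W^1_x\cap W^2_y)$. An inexact solver returns other heights, which Definition 1 also covers.

**Proposition 1.** *For every auxiliary measure $\mu$, the largest number of nonzero entries of $\tilde\pi$, over all positive masses on $X$ and $Y$, equals $N(X,Y)$.*

So all auxiliary measures have the same worst-case sparsity, and the problem is to estimate $N(X,Y)$.

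**Covering by Products** The following result needs no assumption on the points or the heights.

**Theorem 1.** *For all $X,Y,h,g$ and $\varepsilon>0$, there are nonempty sets $X_i\subset X$ and $Y_i\subset Y$, $1\le i\le I$, such that*
$$\Phi\subset\bigcup_{i=1}^I X_i\times Y_i,\qquad \operatorname{vol}(X_i+Y_i)\le\varepsilon,\qquad I\le1+C_d\frac{\operatorname{vol}(X+Y)}{\varepsilon},$$
*where $C_d=(2d(8d+6))^d$.*

Let $\kappa_X(\varepsilon)$ be the largest cardinality of a set $F\subset X$ with $\operatorname{vol}(F)\le\varepsilon$. For $X,Y\subset[0,1]^d$ and $\varepsilon\le1$, Theorem 1 gives
$$N(X,Y)=O\big(\varepsilon^{-1}\kappa_X(\varepsilon)\,\kappa_Y(\varepsilon)\big).\tag{1}$$

**Random Supports** For $1\le m\le n$ and $n$ large, put
$$K=\frac{\log n}{\log\big((n/m)\log n\big)}.$$
"With high probability" means with probability $1-O(n^{-2})$, uniformly in $m$. Constants depend only on $d$ and $L$, and on $\theta$ or $r$ where these occur.

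**Theorem 2.** *Fix $L\ge1$. Each of the following holds with high probability.*

*(a) Suppose that each of $X$ and $Y$ consists of independent points in $[0,1]^d$, whose densities add up to at most $Lm$ and $Ln$ respectively. Then $N(X,Y)=O(nK)$.*

*(b) Suppose that $X$ and $Y$ are i.i.d. samples of sizes $m$ and $n$, from densities on $[0,1]^d$ with values in $[1/L,L]$. Then $N(X,Y)=\Theta(nK)$.*

*(c) In the setting of (b), fix $\theta\in(0,1)$. There are heights, and an auxiliary measure $\mu$ supported on a ball with positive density there, such that*
$$\sum_x\Big|\mu(W^1_x)-\frac1m\Big|\le\theta,\qquad\sum_y\Big|\mu(W^2_y)-\frac1n\Big|\le\theta,$$
*and $\Omega(nK)$ overlaps have positive $\mu$-mass.*

The inequalities in (c) are the stopping test of the semi-discrete solver in [2], applied to equal masses.

**Separated Supports** Let $n=q^d$, and let $G$ be the set of centres of the $n$ cubes of side $1/q$ that tile $[0,1]^d$.

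**Theorem 3.** *(a) If each of $X,Y\subset[0,1]^d$ has pairwise distances at least $\delta\in(0,1]$, then $N(X,Y)=O(\delta^{1-2d})$.*

*(b) $N(G,G)<2^dn$.*

*(c) Obtain $X$ by moving each point of $G$ by less than $1/(4q)$, so that all first coordinates become distinct. There is an auxiliary measure, supported on a ball with positive density there, for which the exact plan $\tilde\pi$ between the uniform measures on $X$ and $G$ has at least $n^{2-1/d}$ nonzero entries.*

Taking $\delta=1/(2q)$ shows that (a) and (c) match. Part (b) is the familiar sumset bound, included for comparison.

## 4 Consequences for Computational Algorithms

### 4.1 Size of the Sparsity Matrix

The algorithm in [2] detects overlaps by sampling from $\mu$. It then adds to each row of the sparsity matrix the rows of the $k$ nearest neighbours, and does the same for columns. We take each of these two passes to be performed once, simultaneously on all rows or all columns.

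**Corollary 1.** *In the setting of Theorem 2(a), with high probability the following holds for all $\mu$, all heights and all $k$. The final LP has $O((k+1)^2nK)$ variables. The overlaps missed by $T$ independent samples from $\mu$ have expected total mass $O(nK/T)$.*

### 4.2 Gaussian Samples and Several Measures

The synthetic experiments in [2] use a Gaussian target. The upper bound extends to that case with a polylogarithmic loss, and it extends to more than two diagrams.

**Corollary 2.** *Each of the following holds with high probability.*

*(a) Let $X$ and $Y$ be i.i.d. samples of at most $n$ points, each either standard Gaussian or uniform on $[0,1]^d$. Then $N(X,Y)=O(n\log^{1+d/2}n)$.*

*(b) Fix $r\ge2$, and take $r$ i.i.d. samples of $n$ points with densities at most $L$ on $[0,1]^d$. For all heights, the overlay of their $r$ power diagrams has $O\big(n(\log n/\log\log n)^{r-1}\big)$ cells.*

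## 5 Conclusions

In fixed dimension, random supports with bounded densities on a cube make the auxiliary plan nearly linear in size, however the masses and the auxiliary measure are chosen. Separation alone gives a weaker guarantee. Both bounds are sharp in the senses stated above.

One case remains undecided. For two random samples of $n$ points with *equal masses and exact maps*, we only show that the worst case over auxiliary measures lies between $n$ and $O(n\log n/\log\log n)$. Our results also concern only the size of the restricted LP, and make no claim about its accuracy.

## Supplement

### A Proof of Proposition 1

A *witness* of $(x,y)\in\Phi$ is a point of $W^1_x\cap W^2_y$. We will use two monotonicity facts for $X'\subset X$ and $Y'\subset Y$.

- Deleting sites only enlarges the remaining cells. So a pair of $\Phi$ in $X'\times Y'$ also belongs to the overlay of $X'$ and $Y'$ with the same heights.
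- Adding sites with sufficiently negative heights preserves any finite set of witnesses. So $N(X',Y')\le N(X,Y)$.

**Lemma 1.** *Let auxiliary measures $\mu_j$ with bounded second moments converge weakly to an auxiliary measure $\mu$. Let the masses on $X$ and $Y$ converge, with zero limits allowed. Then the plans $\tilde\pi$ converge entrywise.*

*Proof.* The laws of $(z,T_1z,T_2z)$ are tight. Weak limits of optimal couplings with bounded costs are optimal [15, Thm. 5.20]. Hence any limit law has optimal $(z,x)$ and $(z,y)$ marginals. By Brenier's theorem, these marginals are unique and are induced by maps, which determines the limit law. ∎

Cell boundaries are $\mu$-null, so $\tilde\pi$ has at most $N(X,Y)$ nonzero entries.

Conversely, take heights attaining $N(X,Y)$, and choose a ball inside each overlap. Let $z_0$ be a Lebesgue density point of the set where the density of $\mu$ is positive. Replace $h_x$ by $\lambda h_x-\langle x,z_0\rangle$, and likewise for $g$. This maps every cell $W$ to $z_0+\lambda W$. For small $\lambda>0$, all the chosen balls then have positive $\mu$-mass.

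Give each site the $\mu$-mass of its cell. The maps defined by the cells are gradients of convex functions, so they are optimal. The plan therefore has $N(X,Y)$ nonzero entries. Mix the masses with a small multiple of the uniform masses to make them all positive. By Lemma 1, these entries stay positive. ∎

### B Proof of Theorem 1

Let $P=\operatorname{conv}(X+Y)$. If $\operatorname{vol}(P)\le\varepsilon$, one product suffices. Otherwise put $\varepsilon'=\varepsilon/(8d+6)^d$ and
$$u(z)=\max_x(\langle x,z\rangle+h_x),\qquad v(z)=\max_y(\langle y,z\rangle+g_y),\qquad w=u+v.$$
The Legendre transform $w^*$ is convex and continuous on $P$.

**Sections.** For $a=(x,y)\in\Phi$, choose a witness $z_a$ and put $s_a=x+y=\nabla w(z_a)$. On $P$, define
$$\ell_a(p)=w^*(p)+w(z_a)-\langle p,z_a\rangle,\qquad S_a(t)=\{p\in P:\ell_a(p)\le t\}.$$
The function $\ell_a$ is convex and nonnegative, and it vanishes only at $s_a$. Therefore
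$$S_a(\lambda t)\subset s_a+\lambda(S_a(t)-s_a)\qquad(\lambda\ge1).\tag{2}$$
It follows that $\operatorname{vol}S_a(t)$ is continuous for $t>0$. It tends to $0$ as $t\to0$, and equals $\operatorname{vol}(P)$ for large $t$. Choose $t_a>0$ with $\operatorname{vol}S_a(t_a)=\varepsilon'$.

John's theorem gives a point $c_a$ and an origin-centred ellipsoid $E_a$ with
$$c_a+E_a\subset S_a(t_a)\subset c_a+dE_a.$$
The *core* $Q_a=c_a+\frac12E_a$ lies in $P$ and has volume at least $\varepsilon'/(2d)^d$.

**Selection.** Scan $\Phi$ in order of decreasing $t_a$. Select $a$ if its core is disjoint from all previously selected cores. At most $C_d\operatorname{vol}(P)/\varepsilon$ pairs are selected. For each $b\in\Phi$, there is a selected $a$ with $t_a\ge t_b$ and a point $p\in Q_a\cap Q_b$.

The function $f=\ell_a-\ell_b$ is affine, because $w^*$ cancels. It satisfies $f(p)\le t_a$. Moreover, $f\ge-t_a$ on $S_b(t_b)$, which contains $p+\frac12E_b$. By symmetry, the linear part of $f$ has absolute value at most $2t_a$ on $\frac12E_b$. Since $s_b-p\in(d+\frac12)E_b$, we obtain
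$$\ell_a(s_b)=f(s_b)\le t_a+(2d+1)\cdot 2t_a=(4d+3)t_a.\tag{3}$$

**Splitting.** Define the nonnegative slacks
$$\alpha_a(x)=u(z_a)-\langle x,z_a\rangle-h_x,\qquad\beta_a(y)=v(z_a)-\langle y,z_a\rangle-g_y.$$
For all $x\in X$ and $y\in Y$, we have $w^*(x+y)\le-h_x-g_y$. If $(x,y)\in\Phi$, evaluation at a witness gives equality. Thus
$$\ell_a(x+y)\le\alpha_a(x)+\beta_a(y),\quad\text{with equality on }\Phi.\tag{4}$$
For each selected $a$, let
$$X_a=\{x:\alpha_a(x)\le(4d+3)t_a\},\qquad Y_a=\{y:\beta_a(y)\le(4d+3)t_a\}.$$
By (3) and the equality in (4), these products cover $\Phi$. By the inequality in (4), $X_a+Y_a\subset S_a((8d+6)t_a)$. By (2), this convex set has volume at most $\varepsilon$. ∎

### C Proof of Theorem 2(a)

Replacing $m,n$ by $Lm,Ln$ changes $nK$ by a bounded factor, so assume $L=1$. Throughout, $n$ is large.

Say that a set $Z$ of independent points in the cube has *intensity at most $m$* if their densities add up to at most $m$. The expected number of ordered $j$-tuples of distinct points of $Z$ in a Borel set $A\subset(\mathbb R^d)^j$ is then at most $m^j$ times the Lebesgue measure of $A$. Almost surely, $Z$ is in general position.

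We use a standard fact. Let $\Delta$ be a simplex of largest volume spanned by a full-dimensional finite set $F$. Every point of $F$ has all its barycentric coordinates at most $1$, since otherwise an exchange of vertices would increase the volume. So $F$ lies in the simplex $\Delta^+$ obtained by scaling $\Delta$ by $-d$ about its centroid, and
$$\operatorname{vol}(\Delta^+)\le d^d\operatorname{vol}(F).$$
Counting the choices of $\Delta$ and of $k$ further points in $\Delta^+$ gives
$$\Pr[\kappa_Z(\varepsilon)>k+d]\le m^{d+1}\frac{(d^dm\varepsilon)^k}{k!}\le m^{d+1}\Big(\frac{e\,d^dm\varepsilon}{k}\Big)^k.\tag{5}$$

For $m=n$, combining (1) and (5) yields $O(n\log n)$. The next lemma saves the remaining factor, by showing that crowded convex sets are locally rare.

**Lemma 2.** *Fix $r\ge2$, and put $V=\sqrt{\log n}$ and $M=\log^rn$. Let $Z$ have intensity at most $n$. With high probability, every $F\subset Z$ with $\operatorname{vol}(F)\le M/n$ has a subset $F^*$ such that*
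$$|F^*|=O(\log n),\qquad\kappa_{F\setminus F^*}(V/n)=O(V).$$

*Proof.* Put $k=\lceil e^2d^dV\rceil$, so that $(d^dV)^k/k!\le e^{-k}$. A *cluster* is a set of $k+d+1$ points whose hull has volume at most $V/n$. Let $F^*$ be the union of a maximal family of disjoint clusters in $F$. Then $\kappa_{F\setminus F^*}(V/n)\le k+d$.

Put $j=\lceil2(d+3)(\log n)/k\rceil$, and suppose that the family has at least $j+d+1$ members. Then $j$ of them avoid the vertices of a largest simplex $\Delta$ of $F$. They all lie in $\Delta^+$, whose volume is at most $d^dM/n$.

Describe each of these clusters by its own largest simplex $\Delta_i\subset\Delta^+$ and by $k$ more points in $\Delta_i^+$, where $\operatorname{vol}(\Delta_i^+)\le d^dV/n$. All the points in this description are distinct. The expected number of such configurations in $Z$ is at most
$$n^{d+1}\left[(d^dM)^{d+1}\frac{(d^dV)^k}{k!}\right]^j\le n^{d+1}e^{-kj/2}\le n^{-2},$$
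because $\log M=o(k)$. When no such configuration exists, every $F$ satisfies $|F^*|\le(j+d)(k+d+1)=O(\log n)$. ∎

**Case 1: $n/m\ge\log^2n$.** Take $\varepsilon=(\log n)/n$. By (5), $\kappa_Y(\varepsilon)=O(\log n)$ with high probability.

For $X$, we have $m\varepsilon\le(m/n)^{1/2}$. Take $k=\lceil C\log n/\log(n/m)\rceil$ with $C\ge\max(ed^d,2d+6)$. Then $k\ge C$, and the bound in (5) is at most $n^{d+1}(m/n)^{k/2}\le n^{-2}$.

In this case $\log((n/m)\log n)\le\frac32\log(n/m)$, so $k+d=O(K)$. Now (1) gives $N(X,Y)=O(nK)$.

**Case 2: $n/m<\log^2n$.** Here $K\ge\log n/(3\log\log n)$, and both sets have intensity at most $n$. Use Lemma 2 with $r=2$ for both sets.

Also apply (5) with $\varepsilon=V/n$ and $k=\lceil3(d+3)\log n/\log\log n\rceil$. Since $ed^dV/k\le(\log n)^{-1/3}$, with high probability
$$\kappa_X(V/n)=O(K),\qquad\kappa_Y(V/n)=O(K).$$
None of these events involves the heights. Assume that they all hold, and let $h,g$ be arbitrary.

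Theorem 1 covers $\Phi$ by $O(n/M)$ products $X_i\times Y_i$ with $\operatorname{vol}(X_i+Y_i)\le M/n$. Lemma 2 provides sets $X_i^*$ and $Y_i^*$. Their product contains $O(\log^2n)=O(M)$ pairs.

Apply Theorem 1 again, to $X_i$ and $Y_i$ with $\varepsilon=V/n$. This covers $\Phi\cap(X_i\times Y_i)$ by $O(M/V)$ products $X'\times Y'$. In each of them, the number of pairs outside $X_i^*\times Y_i^*$ is at most
$$|X'\setminus X_i^*|\,|Y'|+|X'|\,|Y'\setminus Y_i^*|=O(VK).$$
Therefore
$$|\Phi|=O\left(\frac nM\Big(M+\frac MV\cdot VK\Big)\right)=O(nK).\qquad∎$$

### D Proof of Theorem 2(b) and (c)

The upper bound in (b) follows from (a). If $K<10$, take the uniform measure on a ball and the exact heights for equal masses. There are at least $n$ overlaps of positive mass, which proves both lower bounds.

Assume from now on that $K\ge10$. Then $m\ge n^{9/10}$. Put $k=\lfloor K/10\rfloor$ and $\delta=1/(2n)$.

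Fix $\gamma\in(0,1/4]$. We work in the slab where the first coordinate is at least $1-\gamma$. The construction produces a chain of $\Omega(n)$ cells of $Y$ across a thin wedge, and $k$ cells of $X$ that run along the whole wedge.

**A chain in $Y$.** Take $\lfloor\gamma n\rfloor$ consecutive intervals of length $1/n$ in $[1-\gamma,1]$. Each contains the first coordinate of a point of $Y$ with probability at least $1-e^{-1/L}\ge1/(2L)$. Moving one point changes the number of occupied intervals by at most one. By the bounded differences inequality, at least $\gamma n/(4L)$ intervals are occupied with probability $1-e^{-\Omega(n)}$.

Choose one point from every second occupied interval. This gives points $y_j=(a_j,b_j,\dots)$, $1\le j\le J$, with
$$J\ge\frac{\gamma n}{8L},\qquad D_j:=a_{j+1}-a_j\ge\frac1n.$$
Give them the heights $g_1=0$ and $g_{j+1}=g_j-4^jD_j$.

At $z=\rho(1,s,0,\dots,0)$, with $\rho>0$ and $0\le s\le\delta$, the affine function of $y_{j+1}$ minus that of $y_j$ equals
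$$\rho\big(D_j+s(b_{j+1}-b_j)\big)-4^jD_j.$$
The bracket lies in $[D_j/2,\,3D_j/2]$. So the difference is positive for $\rho>2\cdot4^j$ and negative for $\rho<\frac23\cdot4^j$. Consequently, at $\rho_j=\frac35\cdot4^j$, the point $y_j$ is the unique maximizer in the chain for every $s\in[0,\delta]$.

**A fan in $X$.** Write $(\alpha,\beta)$ for the first two coordinates. For $1\le t\le\lfloor\gamma n\rfloor$, put $\tau_t=1-\gamma+t\delta$. For $1\le i\le k$, let $B_{t,i}$ be the subset of the cube defined by
$$\frac{i-1/3}{k}\le\beta\le\frac ik,\qquad0\le\alpha+\frac{\delta\beta^2}2-\tau_t\le\frac{\delta}{8k^2}.$$
These sets are disjoint and lie in the slab. Each has Lebesgue measure $1/(48nk^3)$.

We claim that, with high probability, some $t$ has all $k$ of its sets occupied by $X$. Extend $X$ to an infinite i.i.d. sequence, and take an initial segment whose length is an independent Poisson variable of mean $m/2$. This segment lies in $X$ with probability $1-e^{-\Omega(m)}$.

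The segment occupies the sets $B_{t,i}$ independently, each with probability at least $m/(192Lnk^3)$. For large $n$, both $192L$ and $k$ are at most $\log n$. Hence a given $t$ succeeds with probability at least
$$\big((n/m)\log n\big)^{-4k}\ge n^{-2/5}.$$
All values of $t$ fail with probability $\exp(-\Omega(n^{3/5}))$, which proves the claim.

For a successful $t$, choose $x_i\in X\cap B_{t,i}$ and give these $k$ points height zero. Put $s_i=\delta i/k$. Then
$$\alpha+s_i\beta-\tau_t-\frac{\delta i^2}{2k^2}=\Big(\alpha+\frac{\delta\beta^2}{2}-\tau_t\Big)-\frac\delta2\Big(\beta-\frac ik\Big)^2.$$
At $x_i$, this is at least $-\delta/(18k^2)$. At every other chosen point, it is at most
$$\frac{\delta}{8k^2}-\frac{2\delta}{9k^2}<-\frac{\delta}{18k^2}.$$
So $x_i$ is the unique maximizer in the fan along the ray with direction $(1,s_i,0,\dots,0)$.

It follows that $z_{ij}=\rho_j(1,s_i,0,\dots,0)$ is a witness of $(x_i,y_j)$ for all $i$ and $j$. By monotonicity, $N(X,Y)\ge kJ=\Omega(nK)$. Taking $\gamma=1/4$ proves (b).

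**Meeting the stopping test.** For (c), take $\gamma=\theta/(12L)$. Let $X^-$ consist of the $m^-$ points of $X$ with first coordinate below $1-2\gamma$. By Hoeffding's inequality, $m^-\ge(1-3\gamma L)m$ with high probability. The uniform masses on $X^-$ and on $X$ are then at $\ell^1$ distance at most $\theta/2$.

Order $X^-$ by first coordinates $\xi_1<\dots<\xi_{m^-}$. Define
$$\hat h_1=0,\qquad\hat h_{i+1}=\hat h_i-\frac{i}{m^-}(\xi_{i+1}-\xi_i).$$
With these heights, the $i$-th point is the unique maximizer in $X^-$ at $\rho e_1$ for $(i-1)/m^-<\rho<i/m^-$. Now give it the height
$$\hat h_i+R\big(\xi_i-1+\tfrac32\gamma\big),$$
where $R$ is large. Treat the corresponding set $Y^-$ in the same way, with the same $R$.

As $R\to\infty$, these heights tend to $-\infty$, so the witnesses $z_{ij}$ are preserved.

At $(\rho-R)e_1$ with $\rho\in[0,1]$, the $i$-th point of $X^-$ has the value $\rho\xi_i+\hat h_i-R(1-\frac32\gamma)$. The fan and the chain have values at most $1-R(1-\gamma)$. For large $R$, the cells of $X^-$ therefore divide the segment $[-R,1-R]e_1$ into equal parts, and so do the cells of $Y^-$. Give all remaining points heights so negative that they affect neither this segment nor the witnesses.

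Let $\mu$ be the uniform measure on a thin cylinder about the segment, mixed with a small multiple of the uniform measure on a ball containing the cylinder and all the witnesses in its interior. As the cylinder's radius and the mixing weight tend to zero, the cell masses tend to the uniform masses on $X^-$ and $Y^-$. Hence both stopping inequalities can be met. All $kJ$ overlaps have positive mass. ∎

### E Proof of Theorem 3

(a) Let $A\subset[0,1]^d$ be convex with $\operatorname{vol}(A)\le\delta$. By Steiner's formula and the monotonicity of intrinsic volumes, the $\delta/2$-neighbourhood of $A$ has volume $O(\delta)$. The open balls of radius $\delta/2$ about the points of $X\cap A$ are disjoint and lie in this neighbourhood. Thus $\kappa_X(\delta)=O(\delta^{1-d})$, and likewise for $Y$. Apply (1) with $\varepsilon=\delta$.

(b) Let distinct pairs $(x,y),(\bar x,\bar y)\in\Phi$ have witnesses $z,\bar z$. Both $\langle x-\bar x,z-\bar z\rangle$ and $\langle y-\bar y,z-\bar z\rangle$ are nonnegative, and at least one is positive. Hence $x+y\ne\bar x+\bar y$, and $|\Phi|\le|G+G|=(2q-1)^d$.

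(c) Write points as $(y_1,y')\in\mathbb R\times\mathbb R^{d-1}$. Divide $G$ into $q$ layers according to the first coordinate, and give each point of $X$ the layer it came from. For large $\lambda$, use the heights
$$h_x=-\tfrac\lambda2x_1^2,\qquad g_y=-\tfrac\lambda2y_1^2-\tfrac12|y'|^2.$$
Let $x\in X$ and $y\in G$ belong to the same layer, and put $z=(\lambda x_1,y')$. Up to additive constants, the affine functions of $\xi\in X$ and $\eta\in G$ take at $z$ the values
$$-\tfrac\lambda2(\xi_1-x_1)^2+\langle\xi',y'\rangle\qquad\text{and}\qquad-\tfrac\lambda2(\eta_1-x_1)^2-\tfrac12|\eta'-y'|^2.$$
The first is uniquely maximized at $\xi=x$ for large $\lambda$, because the first coordinates in $X$ are distinct. The second is uniquely maximized at $\eta=y$.

This gives $q^{2d-1}=n^{2-1/d}$ overlaps, and every site occurs in exactly $q^{d-1}$ of them. Let $\mu$ give equal mass to a small ball inside each of these overlaps. Its two images are uniform, so the diagrams define the exact OT maps for equal masses.

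Finally, mix $\mu$ with a small multiple of the uniform measure on a ball containing its support, keeping the discrete masses fixed. By Lemma 1, all these entries of $\tilde\pi$ remain positive. ∎

### F Proofs of the Corollaries

*Corollary 1.* The sampled matrix has at most $|\Phi|$ ones. A point of a finite set in $\mathbb R^d$ is among the $k$ nearest neighbours of only $O(k)$ other points (Stone's lemma, [8, Cor. 11.1]). So each pass multiplies the number of ones by $O(k+1)$.

An overlap of mass $p$ contributes $p(1-p)^T\le1/(eT)$ to the expected missed mass. Sum over $\Phi$ and apply Theorem 2(a). ∎

*Corollary 2(a).* With high probability, all points lie in a fixed centred cube of side $O(\sqrt{\log n})$. Conditioning on this event preserves the independence within each sample. Translating and scaling both sets does not change $N(X,Y)$. After rescaling to the unit cube, both intensities are $O(n\log^{d/2}n)$, and Theorem 2(a) applies with this value in place of $m$ and $n$. ∎

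*Corollary 2(b).* In Section B, let $w$ be the sum of the $r$ potentials. Equation (4) then has $r$ slacks, and Theorem 1 holds for $r$-fold products with $8d+6$ replaced by $r(4d+3)$.

Repeat Case 2 of Section C with $M=\log^rn$ and $K=\log n/\log\log n$. Each large product contains $O(M)$ tuples whose entries all lie in the starred sets. Each small product contains $O(VK^{r-1})$ other tuples. The total is $O(nK^{r-1})$. ∎
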